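# A Proof of Reay's Dimension Conjecture, and Safe Points from Tverberg Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient vector consensus, an agent that receives $N$ states in $\mathbb R^d$, at most $F$ of them adversarial, needs a *safe point* in the interior of the convex hull of the normal states. A Tverberg partition into $F+1$ parts supplies one, provided that the convex hulls of the parts have a full-dimensional intersection. For arbitrary $F$, it was known only for $d\le 8$ that $(d+1)(F+1)$ points in general position admit such a partition. This statement is the case $k=d$ of a conjecture made by Reay in 1968, which we prove in full. For all $d,r\ge1$ and $0\le k\le d$, any $(r-1)(d+1)+k+1$ points in general position in $\mathbb R^d$ can be partitioned into $r$ parts whose convex hulls intersect in a set of dimension at least $k$. Moreover, every point that lies in the convex hulls of $r$ disjoint subsets belongs to such an intersection. As a consequence, Kalai's cascade conjecture holds for sets in general position. The proof compares two estimates for the number of points not needed to represent a Tverberg point: a lower bound from homology and an upper bound from an exchange argument.

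## 1 Introduction

Agents running a resilient vector consensus algorithm must agree on a point in the convex hull of the initial states of the normal agents, although some of their neighbors may send arbitrary values [1, 11, 12]. In the Approximate Distributed Robust Convergence (ADRC) algorithm of Park and Hutchinson [12], each normal agent moves toward a point in the *interior* of the convex hull of its normal neighbors. To find one, an agent with at most $F$ adversarial neighbors splits the received states into $F+1$ parts whose convex hulls intersect. Some part contains no adversary, so every interior point of the intersection is safe. Tverberg's theorem [21] makes the intersection nonempty, but it does not provide an interior point.

The missing statement is a conjecture of Reay [13]: each point beyond Tverberg's bound should raise the dimension of the intersection by one, up to $d$, as long as the points are in general position. The known cases of this conjecture are the reason that the analysis in [12] stops at $d=8$. Abbas, Shabbir, Li and Koutsoukos [1] asked whether that restriction can be removed. Using centerpoints, they showed that a safe point exists in every dimension. Their argument does not produce a partition, and it leaves Reay's conjecture open.

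In this paper, we settle the conjecture. Our contributions are as follows.

- We prove that any set of at least $(r-1)(d+1)+k+1$ points in general position in $\mathbb R^d$, where $0\le k\le d$, has a partition into $r$ parts whose convex hulls intersect in dimension at least $k$. We also show that such intersections cover all Tverberg points of order $r$ (Theorem 4.8).
- We deduce that, for states in general position, the Tverberg-partition method yields a safe point whenever $N\ge(d+1)(F+1)$, in every dimension (Corollary 4.9).
- We deduce Kalai's cascade conjecture for sets in general position (Corollary 4.10).

Reay [13] proved his conjecture under the additional hypothesis of *strong* general position, which also forbids coincidences among flats spanned by disjoint subsets. Under general position alone, Roudneff proved it for $d=3$ [14], for $d=4,5$ [16], and eventually for $d\le8$, as well as for $r\le8$ [15, 17]. The problem is surveyed in [3, Section 4.5]. It is different from Reay's "relaxed" conjecture, in which only some of the parts are required to meet.

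Section 2 fixes notation, and Section 3 states the problem. Section 4 contains the proof, its consequences, and a comparison with earlier methods. Section 5 concludes.

## 2 Notations and Preliminaries

A finite set $X\subset\mathbb R^d$ is in *general position* if any $d+1$ or fewer of its points are affinely independent. The *Tverberg region* of a partition $X=X_1\sqcup\dots\sqcup X_r$ is the polytope $\bigcap_j\operatorname{conv}X_j$. The union of these regions over all partitions into $r$ parts is the set $\mathcal T_r(X)$ of *Tverberg points of order $r$*. Tverberg's theorem [21] states that $\mathcal T_r(X)\neq\emptyset$ if $|X|\ge(r-1)(d+1)+1$.

We write $\hat x=(x,1)\in\mathbb R^{d+1}$. For $A\subset\mathbb R^d$, we write $L(A)$ for the linear span of $\{\hat x:x\in A\}$.

*Vector configurations –* Vectors $(v_x)_{x\in W}$ in a real space of dimension $c$ are in *linear general position* if any $c$ or fewer of them are independent. A set $T\subseteq W$ is *acyclic* if some linear functional is positive on all $v_x$ with $x\in T$. The empty set is acyclic. A *positive circuit* is a set of $c+1$ elements whose vectors have a linear dependence with all coefficients positive. In linear general position, the following facts hold.

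- **(V1)** Every set of at most $c$ elements is acyclic. So is $G(y)=\{x:y(v_x)\ge0\}$ for every functional $y\ne0$, because the vectors in $\ker y$ are independent and $y$ can be perturbed to be positive on them.
- **(V2)** A nontrivial dependence has at least $c+1$ nonzero coefficients, and the dependence on $c+1$ elements is unique up to scaling. By the theorems of Gordan and Carathéodory, a set is acyclic if and only if it contains no positive circuit. Hence small perturbations do not change the family of acyclic sets.
- **(V3)** If $|T|\le c$, the vectors outside $T$ are in linear general position modulo the span of $T$. If $T'$ is acyclic in this quotient, then $T\cup T'$ is acyclic, again by perturbing the functional.

*Complexes –* A *complex* on $W$ is a family of subsets that contains $\emptyset$ and is closed under taking subsets. We use augmented chain complexes with real coefficients, graded by the **number of vertices** of a face. Accordingly, we write
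$$h_i(\mathcal K)=\widetilde H_{i-1}(\mathcal K;\mathbb R).$$
We often use the fact that if a finitely filtered chain complex has nonzero homology in degree $i$, then so does one of its graded pieces.

The *deleted join* $\mathcal K(\mathcal B_1,\dots,\mathcal B_m)$ of complexes on $W$ has as faces the tuples $(T_1,\dots,T_m)$ of pairwise disjoint sets $T_j\in\mathcal B_j$. The vertices of such a face are the pairs $(x,j)$ with $x\in T_j$. For $m=0$, the deleted join is $\{\emptyset\}$.

**Definition 2.1** (*Capacity*). A complex $\mathcal B$ on $W$ *has capacity* $c\ge0$ if it contains all acyclic sets of some configuration $(v_x)_{x\in W}$ in linear general position in $\mathbb R^c$.

Every complex has capacity $0$, and we regard each complex as given together with a capacity. By (V3), if $\mathcal B$ has capacity $c$, $T\in\mathcal B$ and $W'\subseteq W\setminus T$, then the *link*
$$\{T'\subseteq W':T\cup T'\in\mathcal B\}\quad\text{has capacity }\max\{c-|T|,0\}.\tag{1}$$

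## 3 Background: Safe Points and Reay's Conjecture

**Definition 3.1** (*$F$-safe point* [1, 12]). A point is *$F$-safe* for $X\subset\mathbb R^d$ if it lies in the interior of $\operatorname{conv}(X\setminus A)$ for every $A\subseteq X$ with $|A|\le F$.

An interior point of the Tverberg region of a partition into $F+1$ parts is $F$-safe. Such a point can exist only if every part has at least $d+1$ points. The case $k=d$ of the following conjecture says that the resulting bound $|X|\ge(d+1)(F+1)$ is also sufficient.

**Conjecture 3.2** (*Reay* [13]). *Let $0\le k\le d$. Every set of $(r-1)(d+1)+k+1$ points in general position in $\mathbb R^d$ has a partition into $r$ parts whose Tverberg region has dimension at least $k$.*

General position cannot be dropped. For $d\ge2$, the set $X=\{0,\pm e_1,\dots,\pm e_d\}$ has at least $d+3$ points, but $\mathcal T_2(X)=\{0\}$.

Nor does the conjecture follow from the strongly general case by taking limits. General position allows arbitrarily many hyperplanes, spanned by disjoint subsets of $X$, to pass through one point. A full-dimensional region of a perturbed set may collapse to that point.

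This leads to the two questions answered in the next section.

1. Does Conjecture 3.2 hold for all $d$, $r$ and $k$?
2. Can a region of the predicted dimension be found through *any given* Tverberg point?

## 4 Tverberg Regions of Prescribed Dimension

The plan is as follows. Suppose that a Tverberg point $p$ lies only in regions of too small a dimension. We represent $p$ by $r$ disjoint simplices with as many vertices as possible, and let $W$ be the set of unused points. We then try to distribute $W$ among the simplices so that all of them extend from $p$ in a common new direction.

Section 4.1 shows that this succeeds unless a certain homology group is nonzero. Sections 4.2 and 4.3 show that this group can be nonzero only if $W$ is large. Section 4.4 shows that the maximal choice of the simplices then forces $W$ to be small. The two estimates contradict each other.

### 4.1 Sufficient Condition for a Common Direction

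The first lemma combines Sarkaria's reduction [18] with a topological argument of the kind used for the colorful Carathéodory theorem [2, 10].

**Lemma 4.1.** *Let $V$ be a real space of dimension $\delta$. Let $U_1,\dots,U_m$ be subspaces of codimensions $c_1,\dots,c_m$ with $\bigcap_jU_j=\{0\}$. Let $(v_x)_{x\in W}$ be $n$ vectors of $V$ that are in linear general position in every $V/U_j$, and let $\mathcal A_j$ be the complex of sets that are acyclic in $V/U_j$. Put*
$$\mathcal K=\mathcal K(\mathcal A_1,\dots,\mathcal A_m),\qquad q=\sum_jc_j-\delta .$$
*If $q\le n$ and $h_q(\mathcal K)=0$, then there are $w\in V\setminus\{0\}$ and $(T_1,\dots,T_m)\in\mathcal K$ such that*
$$w\in U_j+\operatorname{cone}\{v_x:x\in T_j\}\quad\text{for all }j.$$

*Proof:* Let $Y$ be the space of tuples $(y_1,\dots,y_m)$ of functionals on $V$ such that $y_j$ vanishes on $U_j$ and $\sum_jy_j=0$. It is the annihilator of the diagonal copy of $V$ in $\bigoplus_jV/U_j$, so $\dim Y=q\ge0$. For $Z\subseteq W$, let $Y_Z\subseteq Y$ be defined by $y_j(v_x)=0$ for all $j$ and all $x\in Z$.

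We first assume that
$$\dim Y_Z\le\max\{q-|Z|,0\}\quad\text{for all }Z\subseteq W.\tag{2}$$

For a point $\lambda$ of $\mathcal K$ with barycentric coordinates $\lambda_{xj}$, put $z_j=\sum_x\lambda_{xj}v_x$. Define $\Phi(\lambda)\in Y^*$ by $\Phi(\lambda)(y)=\sum_jy_j(z_j)$. If $\Phi(\lambda)=0$, there is $w\in V$ with $z_j\equiv w\pmod{U_j}$ for all $j$. Some part of the face supporting $\lambda$ is nonempty and acyclic, so some $z_j\notin U_j$, and hence $w\neq0$. It therefore suffices to find a zero of $\Phi$. If $q=0$, then $h_0(\mathcal K)=0$ says that $\mathcal K$ has a vertex, and any vertex is a zero.

Let $q\ge1$. Triangulate the unit sphere of $Y$ so that every function $y\mapsto y_j(v_x)$ has constant sign on each open simplex $\sigma$. Let $\mathcal K_\sigma$ consist of all tuples of disjoint sets $(T_j)$ such that $y_j(v_x)>0$ on $\sigma$ whenever $x\in T_j$. Then $\mathcal K_\sigma\subseteq\mathcal K$, and $\mathcal K_\tau\subseteq\mathcal K_\sigma$ when $\tau$ is a face of $\sigma$.

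Let $Z$ be the set of those $x$ for which all $y_j(v_x)$ vanish on $\sigma$. Since $\sum_jy_j=0$, every $x\notin Z$ has some $j$ with $y_j(v_x)>0$ on $\sigma$. Thus $\mathcal K_\sigma$ is a join of $n-|Z|$ nonempty discrete sets. By (2),
$$\dim\sigma+1\le\dim Y_Z\le n-|Z|,$$
so $\mathcal K_\sigma$ is $(\dim\sigma-1)$-connected.

Extending over one skeleton at a time, we obtain a continuous map $f:S^{q-1}\to\mathcal K$ with $f(\sigma)\subseteq\mathcal K_\sigma$. It satisfies $\Phi(f(y))(y)>0$ for all $y$. If $\Phi$ had no zero, then after identifying $Y^*$ with $Y$, the map $\Phi\circ f$ would be homotopic in $Y\setminus\{0\}$ to the inclusion of the sphere. It would also factor through $\mathcal K$. This is impossible because $\widetilde H_{q-1}(\mathcal K;\mathbb R)=0$.

It remains to remove assumption (2). Perturb the vectors one at a time. If $Y_Z\ne\{0\}$, then $Y_{Z\cup\{x\}}$ is strictly smaller unless $v_x$ lies in a certain proper subspace of $V$. Hence there are arbitrarily small perturbations satisfying (2), and by (V2) they do not change $\mathcal K$.

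Take a sequence of such perturbations tending to zero. Pass to a subsequence along which the face $(T_j)$ is constant and the vectors $w$, scaled to unit length, converge. Each $T_j$ is acyclic in $V/U_j$, so the coefficients expressing $w$ modulo $U_j$ stay bounded. The conclusion therefore passes to the limit. ∎

### 4.2 Necessary Condition for Nonzero Homology

We now ask how large $W$ must be for such a homology group to be nonzero.

For integers $c\ge1$, $s\ge1$ and $\delta$, let $\nu_c(s,\delta)$ be the least $n$ with the following property. There are complexes $\mathcal B_1,\dots,\mathcal B_m$ ($m\ge0$) on an $n$-element set, with capacities $c_j\le c$, and an integer $i$ such that
$$h_i\big(\mathcal K(\mathcal B_1,\dots,\mathcal B_m)\big)\ne0,\qquad i\le n-s,\qquad i\le\sum_jc_j-\delta.\tag{3}$$
If there is no such $n$, we put $\nu_c(s,\delta)=\infty$. The function $\nu_c$ is nondecreasing in $s$ and in $\delta$.

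The first bound rests on the vanishing theorem of Friedman and Hanlon [7] for chessboard complexes. We include a short proof of the part that we need.

**Lemma 4.2.** *We have $\nu_c(s,\delta)\ge s(\delta+1)$.*

*Proof:* We may assume $\delta\ge0$.

*Step 1: chessboard complexes.* Let $\mathcal M$ be the complex of non-attacking rook placements on an $n\times a$ board. We show that
$$h_i(\mathcal M)\ne0\quad\Longrightarrow\quad(n-i)(a-i)\le i.\tag{4}$$
Declare the oriented faces orthonormal, and write $\partial=\sum_e\partial_e$, where $\partial_e$ removes the rook on square $e$ with the usual sign. On chains with $i$ rooks, the following hold.

- The operator $\sum_e(\partial_e\partial_e^*+\partial_e^*\partial_e)$ is multiplication by $(n-i)(a-i)+i$.
- If $e\ne e'$ share no row or column, then $\partial_e\partial_{e'}^*+\partial_{e'}^*\partial_e=0$.
- If $e\ne e'$ share a row or column, then $\partial_e\partial_{e'}^*=0$.

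For each row or column $\Lambda$, let $\partial_\Lambda=\sum_{e\in\Lambda}\partial_e$. Each rook lies in one row and one column, so
$$\partial\partial^*+\partial^*\partial=\big[(n-i)(a-i)-i\big]I+\sum_\Lambda\partial_\Lambda^*\partial_\Lambda .$$
The last sum is positive semidefinite, and the kernel of the left side is isomorphic to $h_i(\mathcal M)$. This proves (4).

*Step 2: skeleta.* Suppose that $\mathcal B_j$ consists of exactly the sets of size at most $c_j$. Take a board with rows $W$ and $a=\sum_jc_j$ columns, grouped into blocks of sizes $c_j$. Orient all faces by a fixed order on $W$.

Recording only the block of each rook is a chain map from $\mathcal M$ to the deleted join. Sending a face to the average of its preimages is a right inverse. It is also a chain map, since deleting a given row's rook from a uniformly random preimage gives a uniformly random preimage of the smaller face. Hence (4) holds for this deleted join.

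*Step 3: the general case.* Assume (3). By (V1), $\mathcal B_j$ contains all sets of size at most $c_j$. Call a part $T_j$ *overfull* if $|T_j|>c_j$, and filter the deleted join by the total size of the overfull parts.

Each graded piece splits according to the choice of overfull parts. Each summand is a shifted complex of the kind in Step 2, on the remaining points and indices. One summand, with $n'$ points and total capacity $a'$, has nonzero homology in a degree $i'\le i$ with
$$n'-i'=n-i\ge s,\qquad a'-i'\ge\sum_jc_j-i\ge\delta.$$
By Step 2, $i'\ge s\delta$. Thus $n\ge i+s\ge s(\delta+1)$. ∎

The next lemma treats the case in which one of the complexes is a full simplex.

**Lemma 4.3.** *Let $\mathcal B_2,\dots,\mathcal B_m$ be complexes on $W$ with capacities $c_2,\dots,c_m$, and let $G\subseteq W$. Suppose that $h_i(\mathcal K(2^G,\mathcal B_2,\dots,\mathcal B_m))\ne0$. Then there are complexes $\mathcal B_2',\dots,\mathcal B_m'$ on $W\setminus G$, with capacities $c_j'\le c_j$, such that*
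$$h_{i-|G|}\big(\mathcal K(\mathcal B_2',\dots,\mathcal B_m')\big)\ne0,\qquad\sum_{j\ge2}c_j'\ge\sum_{j\ge2}c_j-|G|.$$
*In particular, $i\ge|G|$.*

*Proof:* The faces with $G\not\subseteq T_2\cup\dots\cup T_m$ span a subcomplex of the chain complex. Filter it by $|T_2|+\dots+|T_m|$. The graded pieces are sums of augmented chain complexes of nonempty simplices, so this subcomplex has no homology.

In the quotient, $T_1=\emptyset$ and the boundary operator never removes an element of $G$. The quotient therefore splits according to the sets $T_j\cap G$, which partition $G$. Each summand is the chain complex, shifted by $|G|$, of the deleted join of the links of these sets on $W\setminus G$. The capacities are given by (1). ∎

### 4.3 Improving the Bound Using Halfspaces

Lemma 4.2 uses only the small faces of a complex of capacity $c$. Such a complex also has many faces that contain half of all the points.

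Given a complex $\mathcal B$ on $n\geq1$ points, define a graph $\Gamma$ as follows. Its vertices are the faces $G\in\mathcal B$ with $|G|\ge n/2$. Two distinct vertices are adjacent if they have at least $n/4$ common elements. For $T\in\mathcal B$, let $\Gamma_T$ be the subgraph induced by the vertices that contain $T$.

**Lemma 4.4.** *Let $\mathcal B$ have capacity $c$. If $|T|\le c-1$, then $\Gamma_T$ has a vertex. If $|T|\le c-2$, then $\Gamma_T$ is connected.*

*Proof:* If $y\ne0$ vanishes on $T$, then by (V1) the sets $G(y)$ and $G(-y)$ are faces containing $T$. They cover $W$, which proves the first claim.

If $|T|\le c-2$, there is a two-dimensional space of functionals vanishing on $T$. Consider its unit circle. For any nonnegative weight $\omega$ on $W$, the set of those $y$ on the circle with $\omega(G(y))\ge\omega(W)/2$ is closed. This set and its antipodal image cover the circle, so they meet. Hence some $y$ *bisects* $\omega$, meaning that $G(y)$ and $G(-y)$ each carry at least half of the weight.

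Bisecting the counting measure gives vertices $G_+,G_-$ of $\Gamma_T$ that cover $W$. Every vertex of $\Gamma_T$ has at least $n/4$ elements in one of them. So it suffices to connect $G_+$ to $G_-$.

By dividing the weight of the common elements, choose nonnegative weights $\omega_\pm$ supported on $G_\pm$, each of total $n/2$, with $\omega_++\omega_-=1$. Let $y$ bisect $\omega_+$, and choose its sign so that $\omega_-(G(y))\ge n/4$. Then $G(y)$ has at least $n/2$ elements and meets each of $G_\pm$ in at least $n/4$ elements. It is thus a vertex of $\Gamma_T$ equal or adjacent to both. ∎

**Lemma 4.5.** *Let $\kappa_0=2$, $\kappa_1=4/3$ and $\kappa_2=1$. For $\delta\ge1$,*
$$\nu_c(s,\delta)\ \ge\ \min_{0\le t\le\min\{2,\,c-1\}}\kappa_t\,\nu_c(s+t,\ \delta-c+t).\tag{5}$$

*Proof:* We may assume that $n=\nu_c(s,\delta)$ is finite. Among the systems of complexes on $n$ points that satisfy (3), choose one with $m$ minimal, and let $\mathcal K$ be its deleted join. Since $\delta\ge1$, we have $m\ge1$. By minimality:

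$(*)$ No system of $m-1$ complexes with capacities at most $c$, on at most $n$ points, satisfies (3) with parameters $s'\ge s$ and $\delta'\ge\delta$.

Form the graph $\Gamma$ for $\mathcal B_1$. Let $\mathcal L\supseteq\mathcal K$ be the subcomplex of the join $\mathcal K*\Gamma$ with faces $(T_1,\dots,T_m;\gamma)$, where $\gamma$ is empty, a vertex of $\Gamma_{T_1}$, or an edge of $\Gamma_{T_1}$. In the exact sequence
$$h_{i+1}(\mathcal L,\mathcal K)\longrightarrow h_i(\mathcal K)\longrightarrow h_i(\mathcal L),$$
one of the outer groups is nonzero.

*Case 1: $h_{i+1}(\mathcal L,\mathcal K)\ne0$.* Filter by $|\gamma|$. We obtain a vertex ($t=0$) or an edge ($t=1$) of $\Gamma$ such that
$$h_{i-t}\big(\mathcal K(2^G,\mathcal B_2,\dots,\mathcal B_m)\big)\ne0,$$
where $G$ is the vertex itself, or the intersection of the two ends of the edge.

Lemma 4.3 gives $m-1$ complexes on $n-|G|\le n/\kappa_t$ points. Their deleted join has nonzero homology in degree $i-t-|G|$, and their total capacity is at least $\sum_jc_j-c_1-|G|$. They satisfy (3) with parameters $(s+t,\ \delta-c_1+t)$. By $(*)$, we have $t<c_1\le c$. Monotonicity now gives $n\ge\kappa_t\,\nu_c(s+t,\delta-c+t)$.

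*Case 2: $h_i(\mathcal L)\ne0$.* Filter by $|T_1|$. For $T\in\mathcal B_1$, let $\mathcal K_T$ be the deleted join of the restrictions of $\mathcal B_2,\dots,\mathcal B_m$ to $W\setminus T$. The summand with $T_1=T$ is the chain complex of the join $\Gamma_T*\mathcal K_T$, shifted by $|T|$. By the Künneth formula, there are $T$ and $t\in\{0,1,2\}$ with
$$h_t(\Gamma_T)\ne0\quad\text{and}\quad h_{i-|T|-t}(\mathcal K_T)\ne0.$$

The restricted complexes satisfy (3) with parameters $(s+t,\ \delta-c_1+|T|+t)$. By $(*)$, we have $|T|+t<c_1$. Lemma 4.4 then excludes $t=0$ and $t=1$. Hence $t=2<c$, and $n\ge\nu_c(s+2,\delta-c+2)$. ∎

We solve this recursion in the form needed later. For $1\le c\le\delta$, put
$$\mu=\delta+1-c,\qquad b=\frac{\mu(\mu-1)}{c(c+1)}.\tag{6}$$

**Proposition 4.6.** *Let $1\le c\le\delta$ and $n\ge\nu_c(1,\delta)$. If $c\le2$, then $n>(c+1)b$. If $c\ge3$, then*
$$n(n-b)>\frac{\mu(\mu-1)(\mu-2)}{c-1}.$$

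*Proof:* We first show that, for all parameters $c,s,\delta$ and every integer $\ell\ge1$,
$$\nu_c(s,\delta)\ge(s+2\ell-1)(\delta+1-\ell c).\tag{7}$$
We may assume $\delta\ge\ell c$, so (5) applies. For $\ell=1$, use Lemma 4.2 and the inequality $\kappa_t(s+t)\ge s+1$. For $\ell\ge2$, put $u=s+2\ell-1\ge4$. By induction and (5),
$$\nu_c(s,\delta)\ge\min_t\kappa_t\,(u+t-2)(\delta+1-\ell c).$$
Each of $2(u-2)$, $\tfrac43(u-1)$ and $u$ is at least $u$, which proves (7).

*The case $c=1$.* Iterating (5) gives
$$n\ge2^\delta\nu_1(1,0)\ge2^\delta>\delta(\delta-1)=2b.$$

*The case $c=2$.* Write $a_\delta=\nu_2(1,\delta)$. We need $a_\delta>\binom{\delta-1}2$. By (7), $a_\delta\ge2(\delta-1)$, which suffices for $2\le\delta\le5$. Also by (7), $a_6\ge12$ and $a_7\ge16$.

By (5) and monotonicity, $a_\delta\ge\min\{2a_{\delta-2},\tfrac43a_{\delta-1}\}$. Hence $a_\delta\ge12\,(4/3)^{\delta-6}$ for $\delta\ge6$. For $\delta=6,7,8$, this bound equals $12,\ 16,\ 64/3$, exceeding $10,\ 15,\ 21$. For $\delta\ge8$, passing from $\delta$ to $\delta+1$ multiplies $\binom{\delta-1}2$ by $\delta/(\delta-2)\le4/3$, so the inequality persists.

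*The case $c\ge3$.* Put $\rho=\mu/c$, and choose an integer $\ell\ge1$ within $1/2$ of $(\mu+c)/(2c)$. By (7),
$$n\ge2\ell(\mu+c-\ell c)\ge\frac{(\mu+c)^2}{2c}-\frac c2=\mu\Big(1+\frac\rho2\Big).$$
Since $b\le\mu\rho/4$, we obtain $n(n-b)\ge\mu^2g$, where $g=(1+\rho/2)(1+\rho/4)$. Now
$$g-\rho=\frac{(\rho-1)^2+7}8>0,\qquad g-\Big(\frac{3\rho}2-1\Big)=\frac{(\rho-3)^2+7}8>0.$$
Therefore
$$\frac{\mu-2}{c-1}=\rho+\frac{\rho-2}{c-1}\le\max\Big\{\rho,\ \frac{3\rho}2-1\Big\}<g,$$
and the claim follows. ∎

### 4.4 Upper Bound on the Number of Unused Points

Call $S\subseteq X$ a *support* of $p$ if $S$ is affinely independent and $p$ lies in the relative interior of $\operatorname{conv}S$.

If a support with fewer than $d+1$ points cannot be enlarged, then every exchange with unused points must release several of its vertices at once. General position limits how often this can happen.

**Proposition 4.7.** *Let $X\subset\mathbb R^d$ be in general position. Let $P$ be a flat of codimension $\delta$, and let $p\in P$ be such that every flat through $p$ spanned by points of $X$ contains $P$. Let $S$ be a support of $p$ with $|S|=d+1-c$, where $c\ge1$, and let $W\subseteq X\setminus S$ have $n$ elements. Suppose that*

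1. *no support of $p$ contained in $S\cup W$ has more elements than $S$, and*
2. *$W$ is not acyclic for the images $v_x$ of the vectors $\hat x$ in $\mathbb R^{d+1}/L(S)$.*

*Then $c\le\delta$ and, in the notation (6), $n\le(c+1)b$. If $c\ge2$, then also*
$$n(n-b)\le\frac{\mu(\mu-1)(\mu-2)}{c-1}.$$

*Proof:* Since $P\subseteq\operatorname{aff}S$, we have $c\le\delta$. The vectors $v_x$ are in linear general position in a space of dimension $c$. Write $\hat p=\sum_{u\in S}\lambda_u\hat u$, with all $\lambda_u>0$.

*Step 1: exchanges.* Let $C\subseteq W$ be a positive circuit. Then
$$\sum_{x\in C}\alpha_x\hat x=\sum_{u\in S}\beta_u\hat u,\qquad\text{with all }\alpha_x>0.$$
The last coordinate shows that some $\beta_u$ is positive. Scale the relation so that $\max_u\beta_u/\lambda_u=1$, and define the *released set* $R(C)=\{u\in S:\beta_u=\lambda_u\}$. Then
$$\hat p=\sum_{x\in C}\alpha_x\hat x+\sum_{u\in S\setminus R(C)}(\lambda_u-\beta_u)\hat u,$$
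with positive coefficients. The set $S_C=C\cup(S\setminus R(C))$ has $d+2-|R(C)|\le d+1$ elements, so it is a support of $p$. Assumption 1 gives
$$|R(C)|\ge c+1.\tag{8}$$

Two distinct supports of $p$ have an affinely dependent union. So for distinct positive circuits $C,C'$ we have $|S_C\cup S_{C'}|\ge d+2$, which is equivalent to
$$|C\cap C'|+|R(C)\cap R(C')|\le c+1.\tag{9}$$

*Step 2: location of the released sets.* Since $L(P)\subseteq L(S)$, each $\xi\in L(P)$ has a unique expression $\xi=\sum_{u\in S}\varphi_u(\xi)\lambda_u\hat u$. Partition $S$ into classes according to equality of the functionals $\varphi_u$ on $L(P)$. These functionals span the dual of $L(P)$, so there are at least $d+1-\delta$ classes.

Each $R(C)$ lies in one class. Indeed, $L(P)\subseteq L(S_C)$ by hypothesis. When $\xi\in L(P)$ is written in terms of $S_C$, its coefficients on $C$ form a dependence modulo $L(S)$. By (V2) they equal $\theta\alpha_x$ for some scalar $\theta$. It follows that $\varphi_u(\xi)=\theta$ for all $u\in R(C)$.

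Choose a representative of each class and identify all the representatives. The resulting set has at most $|S|-(d+1-\delta)+1=\mu$ elements. For $e\ge2$, distinct $e$-element subsets of classes have distinct $e$-element images. So at most $\binom\mu e$ subsets of size $e$ lie within a class.

Let $2\le e\le c+1$, and let $D\subseteq W$ have $c+2-e$ elements. By (9), two positive circuits containing $D$ have released sets with no common $e$-element subset. Together with (8), this gives
$$\#\{\text{positive circuits containing }D\}\le\binom\mu e\Big/\binom{c+1}e.\tag{10}$$
For $e=2$, the right side is $b$.

*Step 3: counting points.* By assumption 2, there is a positive circuit $C_0$. Rescale its vectors positively so that $\sum_{z\in C_0}v_z=0$. Each $x\in W\setminus C_0$ has a unique relation
$$v_x+\sum_{z\in C_0}a_z(x)v_z=0,\qquad\min_za_z(x)=0.$$
By (V2), exactly one coefficient $a_z(x)$ vanishes. Hence the $c+1$ sets
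$$W_z=\{z\}\cup\{x\in W\setminus C_0:a_z(x)=0\},\qquad z\in C_0,$$
partition $W$. For every $x\in W_z$, the set $(C_0\setminus\{z\})\cup\{x\}$ is a positive circuit. So (10) gives $|W_z|\le b$, and therefore $n\le(c+1)b$.

*Step 4: counting pairs.* Let $c\ge2$, and take $x\in W_z$ and $x'\in W_{z'}$ with $z\ne z'$. We claim that there is a positive circuit $\{x,x'\}\cup D$ with $D\subseteq C_0$ and $|D|=c-1$.

If $x=z$, take $(C_0\setminus\{z'\})\cup\{x'\}$, and symmetrically if $x'=z'$. Otherwise, consider the numbers
$$(1-\tau)a_u(x)+\tau a_u(x'),\qquad u\in C_0.$$
Their minimum is attained only at $z$ when $\tau=0$, and only at $z'$ when $\tau=1$. For some $\tau\in(0,1)$, it is therefore attained at least twice. Combine the relations for $x$ and $x'$ with weights $1-\tau$ and $\tau$, and subtract this minimum times $\sum_{u\in C_0}v_u=0$. The result is a positive dependence on $x$, $x'$ and at most $c-1$ elements of $C_0$. By (V2), it gives the required circuit.

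The pair $\{x,x'\}$ is determined by the circuit and $D$, and there are $\binom{c+1}2$ choices of $D$. Applying (10) with $e=3$, we get
$$\frac{n(n-b)}2\le\frac12\sum_z|W_z|\,(n-|W_z|)\le\binom{c+1}2\frac{\binom\mu3}{\binom{c+1}3}=\frac{\mu(\mu-1)(\mu-2)}{2(c-1)}.\qquad∎$$

### 4.5 Reay's Conjecture in Arbitrary Dimension

We can now answer both questions of Section 3.

**Theorem 4.8.** *Let $d,r\ge1$ and $0\le k\le d$. Let $X\subset\mathbb R^d$ be a finite set in general position with*
$$|X|\ge(r-1)(d+1)+k+1.$$
*Then $X$ has a partition into $r$ parts whose Tverberg region has dimension at least $k$. Moreover, every point of $\mathcal T_r(X)$ lies in the Tverberg region of such a partition.*

*Proof:* By Tverberg's theorem, it suffices to prove the second statement. All regions below come from partitions into $r$ parts. Let $O$ be the complement of the union of the regions of dimension at least $k$. This set is open. Suppose that it meets $\mathcal T_r(X)$.

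*Choice of the point.* Among the regions that meet $O$, let $Q$ have the largest dimension $k'$. Thus $k'<k$. Put $P=\operatorname{aff}Q$ and $\delta=d-k'\ge1$.

The set $Q\cap O$ has nonempty interior relative to $P$. Consider the finitely many affine hulls of subsets of $X$ and of regions. Choose $p\in Q\cap O$ outside each of these flats that does not contain $P$. Then:

- **(a)** Every flat through $p$ spanned by points of $X$ contains $P$.
- **(b)** Every region containing $p$ lies in $P$. Indeed, its affine hull contains $P$, and its dimension is at most $k'$.

*Choice of the supports.* By Carathéodory's theorem, $p$ has $r$ pairwise disjoint supports. Choose them, say $S_1,\dots,S_r$, with $\sum_j|S_j|$ as large as possible. Put
$$c_j=d+1-|S_j|,\qquad W=X\setminus\bigcup_jS_j,\qquad n=|W|,\qquad q=\sum_jc_j-\delta .$$
The assumption on $|X|$ gives $n\ge\sum_jc_j-(d-k)$. Hence
$$q\le n-(k-k')\le n-1.\tag{11}$$

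Let $V=\mathbb R^{d+1}/L(P)$, which has dimension $\delta$. By (a), $U_j=L(S_j)/L(P)$ is a subspace of codimension $c_j$. The images $v_x\in V$ of the vectors $\hat x$, $x\in W$, are in linear general position in each $V/U_j$.

*There is no common direction.* We claim that there are no $w\in V\setminus\{0\}$ and disjoint sets $T_1,\dots,T_r\subseteq W$ with
$$w\in U_j+\operatorname{cone}\{v_x:x\in T_j\}\quad\text{for all }j.\tag{12}$$
Otherwise, lift $w$ to $\tilde w\in\mathbb R^{d+1}\setminus L(P)$. The coefficients of $\hat p$ on each $S_j$ are positive. So for small $\varepsilon>0$ and every $j$, the vector $\hat p+\varepsilon\tilde w$ is a nonnegative combination of the vectors $\hat x$ with $x\in S_j\cup T_j$. Dividing by its last coordinate gives a point outside $P$ that lies in every $\operatorname{conv}(S_j\cup T_j)$. Extending the sets $S_j\cup T_j$ to a partition of $X$ contradicts (b).

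Taking all $T_j$ empty in this claim shows that $\bigcap_jU_j=\{0\}$. In particular, $c=\max_jc_j$ is at least $1$. We may assume that $c=c_1$.

*The two estimates.* Let $\mathcal A_j$ be the complex of subsets of $W$ that are acyclic in $V/U_j$. It has capacity $c_j$. Since (12) has no solution, Lemma 4.1 gives
$$h_q\big(\mathcal K(\mathcal A_1,\dots,\mathcal A_r)\big)\ne0.$$
By (11) and the definition of $q$, condition (3) holds with $s=1$. Hence $n\ge\nu_c(1,\delta)$.

If $W$ were acyclic in $V/U_1$, then $\mathcal A_1=2^W$, and Lemma 4.3 would give $q\ge n$, contrary to (11). Also, by the maximal choice of the supports, $S_1\cup W$ contains no support of $p$ larger than $S_1$. So Proposition 4.7 applies to $S_1$ and $W$.

For $c\le2$, its first inequality contradicts Proposition 4.6. For $c\ge3$, its second inequality does. Therefore $O$ does not meet $\mathcal T_r(X)$. ∎

**Remark 1.** The case $k=d$ does not need Section 4.3. There (11) gives $q\le n-\delta$, so Lemma 4.2 gives $n\ge\delta(\delta+1)$. The first bound of Proposition 4.7 gives $n\le\mu(\mu-1)/c\le\delta(\delta-1)$, which is already a contradiction.

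### 4.6 Consequences for Safe Points and the Cascade Conjecture

**Corollary 4.9.** *Let $d\ge1$ and $F\ge0$, and let $X$ be a set of $N$ points in general position in $\mathbb R^d$. Then $X$ spans $F+1$ vertex-disjoint $d$-simplices with a common interior point if and only if*
$$N\ge(d+1)(F+1).$$
*Every such common interior point is $F$-safe. When the inequality holds, these points are dense in $\mathcal T_{F+1}(X)$.*

*Proof:* Necessity follows by counting vertices. For sufficiency, apply Theorem 4.8 with $r=F+1$ and $k=d$. It shows that $\mathcal T_{F+1}(X)$ is a nonempty union of $d$-dimensional regions. In each of them, the points lying on no proper flat spanned by points of $X$ are dense. By Carathéodory's theorem, such a point is interior to a $d$-simplex with vertices in any given part. Finally, deleting at most $F$ points leaves one of the $F+1$ simplices intact. ∎

Kalai's cascade conjecture [9] asserts that $\sum_{r=1}^{|X|}\dim\mathcal T_r(X)\ge0$, where $\dim\emptyset=-1$. Its equivalence with Reay's conjecture for sets in general position is noted in [3, Section 4.5].

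**Corollary 4.10.** *Every nonempty finite set $X\subset\mathbb R^d$ in general position satisfies $\sum_{r=1}^{|X|}\dim\mathcal T_r(X)\ge0$.*

*Proof:* Write $|X|=(r_0-1)(d+1)+k+1$ with $0\le k\le d$. By Theorem 4.8, $\dim\mathcal T_r(X)=d$ for $r<r_0$, and $\dim\mathcal T_{r_0}(X)\ge k$. The sum is therefore at least $(r_0-1)d+k-(|X|-r_0)=0$. ∎

### 4.7 Comparison with Other Approaches

The existence of an $F$-safe point for $N\ge(d+1)(F+1)$ points in general position is due to [1], where it is derived from a Helly-type theorem. Corollary 4.9 adds the partition, which is the object that ADRC uses. The simplices also certify that the point is safe, and the certificate can be checked by solving $F+1$ linear systems. In contrast, testing whether a given point is a centerpoint is co-NP-complete [20].

On the cascade conjecture, Schnider [19] proved the corresponding inequality for Tukey depth. Soberón [6] proved the conjecture when $\dim\mathcal T_2(X)=0$. That result does not assume general position, and Corollary 4.10 makes no claim about sets that are not in general position.

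Several of our tools have earlier sources. Exchanging points between a part and the unused points goes back to Tverberg [21] and is used by Roudneff [15]. The complexes in Step 2 of Lemma 4.2 are multiple chessboard complexes, studied by Jojić, Vrećica and Živaljević [8]. Connectivity arguments that apply to affine Tverberg problems for every $r$ appear in recent work of Wdowinski [5] and of M. Blagojević and P. V. M. Blagojević [4].

The main new steps are the halfspace recursion of Lemma 4.5 and its comparison with the exchange count of Proposition 4.7. Real coefficients are important here, since the quadratic vanishing range (4) fails for the integral homology of chessboard complexes.

## 5 Conclusion

We proved Reay's conjecture on the dimension of Tverberg regions, and showed that regions of at least the predicted dimension cover all Tverberg points. For states in general position, this removes the restriction $d\le8$ from the Tverberg-partition construction of safe points. It also establishes the cascade inequality for sets in general position.

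The proof establishes existence and does not give an efficient algorithm. It would be useful to know whether a partition with a full-dimensional Tverberg region can be found in polynomial time when $N=(d+1)(F+1)$ and $d$ is part of the input.
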